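# Sampling Ex-Post Group-Fair Rankings with Many Overlapping Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Gorantla, Deshpande and Louis reduced ex-post group-fair ranking to sampling a uniformly random integer vector that meets given quotas, and solved this problem for disjoint groups. For overlapping groups even feasibility is NP-hard. We show that a constant relative tolerance in the quotas makes sampling possible in quasi-polynomial time, for any number of groups and any pattern of overlaps. Every output meets every quota exactly, and the output distribution is arbitrarily close to uniform. With $\ell$ types of candidates, each subject to at most $d$ quotas, the time is polynomial once the additive tolerance is $\ell\sqrt{\ln(1+d)}$. The same bounds hold for approximate counting.

Quasi-polynomial time is necessary under the randomized Exponential Time Hypothesis, and the problem is NP-hard at tolerance $k^{1-\varepsilon}$, where $k$ is the length of the ranking. Our main tool is a Prékopa theorem for integer boxes, whose error does not depend on the dimension or on the size of the box.

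## 1 Introduction

Shortlists for jobs and admissions are often subject to lower and upper quotas on demographic groups. Randomizing a shortlist spreads opportunity, but a legal quota must hold *ex post*, in every list that is produced. Gorantla, Deshpande and Louis [GDL23] gave axioms that determine one distribution over such rankings. The only difficult step in sampling from it is to draw a uniformly random feasible vector of group counts.

Their groups are disjoint. In applications, a candidate counts at once toward quotas on gender, age, region and their intersections. With three attributes and exact quotas, feasibility already includes three-dimensional matching. Quotas usually allow a tolerance, however. The experiments in [GDL23], for instance, let a group with population share $p$ take between $(p-0.1)k$ and $(p+0.1)k$ of the top $k$ ranks.

For large $k$, such a tolerance makes it easy to find one fair ranking by randomized rounding. Finding a uniformly random one is harder. The feasible vectors may form an exponentially small fraction of all vectors, and almost all of them may lie close to many quotas at once. Loosening or tightening the quotas by a small percentage can then change the distribution completely.

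We prove that a tolerance nevertheless suffices. We assume only that some *fractional* vector meets the quotas with room to spare, however atypical that vector is. The algorithm is a Metropolis walk with a convex penalty, followed by rejection.

The analysis needs a discrete substitute for Prékopa's theorem, which says that marginals of log-concave functions are log-concave. That statement is false for sums over integer points. We show that its failure is bounded independently of the number of variables. For example, for any $a_1,\dots,a_\ell\in[-1,1]^m$, the function

$$s\mapsto-\ln\sum_{x\in\{0,1\}^\ell}\exp\Big(-\max_{g\in[m]}\big(s+\textstyle\sum_jx_ja_j\big)_g\Big)$$

is within $8\ln m$ of a convex function on $\mathbb R^m$.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the algorithm (Theorem 4.1), the Prékopa theorem (Theorem 4.4) and their proofs. Section 5 proves the lower bounds, and Section 6 lists what remains open.

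## 2 Related Work

Celis, Straszak and Vishnoi [CSV18] proved hardness results for ranking with overlapping groups. Celis, Huang and Vishnoi [CHV18] select committees that meet overlapping quotas approximately. Ex-post guarantees are known for disjoint groups [GDL23] and for laminar families [GMDL23]. Uniform sampling under overlapping quotas also arises in selecting citizens' assemblies, where de Azevedo and Gölz [AG26] exploit the small number of quotas in practice.

For two attributes the problem is one of contingency tables. Recent approximation schemes count such tables [OAI26] and common bases of two matroids [CL26] with no tolerance. They do not cover three or more attributes.

For $m$ knapsack constraints, the algorithms of [MS04, Dye03] are polynomial only when $m$ is fixed. Quasi-polynomial algorithms for many constraints are known with *additive* error in the fraction of feasible points [OST19], which is uninformative when that fraction is exponentially small. Kannan and Vempala [KV97] sample lattice points of polytopes that contain a large ball; we compare with them in Section 4.1. We know of no earlier quasi-polynomial uniform sampler for unboundedly many quotas with constant relative tolerance.

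Discrete forms of the Prékopa–Leindler inequality appear in [KL19, GRST21, HKS21]. Their hypotheses involve rounded midpoints, and a general convex function does not satisfy them. Talagrand's inequality [Tal95] controls convex functions on the cube through their Euclidean Lipschitz constant, which can be $\sqrt\ell$ in the example above. Mikulincer and Sohn [MS25] obtain sharp covariance bounds for a convex quadratic potential of rank one.

We borrow several ideas. Lemma 4.6 recasts the displacement convexity of entropy on $\mathbb Z$, due to Gozlan, Roberto, Samson and Tetali [GRST21], as an extension in the style of Lovász [Lov83]. Lemma 4.8 uses Nesterov's smoothing [Nes05], and it bounds the variation of a martingale by a strongly convex function, as in Pisier's work [Pis75]. The passage from covariance to mixing is stochastic localization [Eld13, CE22]. Replacing a constraint by a penalty goes back to Applegate and Kannan [AK91].

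## 3 Group Fairness with Overlapping Groups

The candidates are partitioned into $\ell$ *types*, and every group is a union of types. We are given a ranking within each type. A *representation* is a vector $x\in\mathbb Z^\ell$, where $x_j$ is the number of top-$k$ ranks given to type $j$.

Let $0\le L_j\le U_j\le k$ be integers, let $B=\prod_j\{L_j,\dots,U_j\}$, and let $\bar B$ be its convex hull. For rational $A\in[-1,1]^{m\times\ell}$ and $b\in\mathbb R^m$, the set of *group-fair representations* is

$$\mathcal X=\Big\{x\in B:\ \sum_jx_j=k,\ Ax\le b\Big\}.$$

An upper quota is a row with entries in $\{0,1\}$, and a lower quota is a row with entries in $\{0,-1\}$. Let $d\in[m]$ bound the number of nonzero entries in each column of $A$. If each type is a single candidate, then $\mathcal X$ is the set of fair $k$-subsets.

### 3.1 Random Group-Fair Ranking

Following [GDL23], let $\mathcal D$ be the distribution of the ranking produced as follows.

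1. Draw $x$ uniformly from $\mathcal X$.
2. Assign the $k$ ranks to types uniformly at random, subject to type $j$ receiving $x_j$ ranks.
3. Fill the ranks of each type with its best candidates, in their given order.

Theorem 3.4 of [GDL23] characterizes $\mathcal D$ by three axioms, and its proof does not use the shape of $\mathcal X$. Steps 2 and 3 are easy and cannot increase total variation distance. It remains to implement Step 1.

**Definition 3.1 (Slack).** An instance has *slack* $\Delta>0$ if some real vector $x^*\in\bar B$ satisfies $\sum_jx^*_j=k$ and $Ax^*\le b-\Delta\mathbf 1$.

No room is required in the bounds $L_j,U_j$. The largest slack can be found by linear programming. If the quotas are $(p_g\pm\eta)k$, where $p_g$ is the mass of group $g$ under a distribution $p$ on types with $kp\in\bar B$, then $x^*=kp$ gives slack $\eta k$.

## 4 Sampling a Group-Fair Representation

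Throughout, let

$$n=\min\{k,\ell\},\qquad h=n\big(1+\ln(1+\ell/n)\big),\qquad \rho=h/\Delta.$$

Then $h\le2\ell$ and $h\le k(1+\ln(1+\ell/k))$.

**Theorem 4.1.** *Given an instance with slack $\Delta$ and $\delta\in(0,1)$, Algorithm 1 either correctly reports that $\mathcal X$ is empty, or outputs a point of $\mathcal X$ whose law is within total variation distance $\delta$ of uniform. Its expected running time is*

$$\tau=\exp\Big(O\Big(\big(1+\rho^2\ln(1+d)\big)\big(\rho+\ln(2k\ell)\big)\Big)\Big)$$

*times a polynomial in the input length and $\ln(1/\delta)$. Moreover, $|\mathcal X|$ can be estimated within a factor $1\pm\delta$, with probability at least $3/4$, in time $\tau$ times a polynomial in the input length and $1/\delta$.*

The two bounds on $h$ give the following.

**Corollary 4.2.** *One can sample an ex-post group-fair ranking whose law is $\delta$-close to $\mathcal D$ in the following expected times, up to factors polynomial in the input length and $\ln(1/\delta)$.*

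1. *If $\Delta\ge\ell\sqrt{\ln(1+d)}$, the time is polynomial in $k$ and $\ell$.*
2. *If $\Delta\ge\eta k$ with $\eta\le1$, the time is $\exp\big(O(\eta^{-3}\ln^3(2k\ell)\ln(1+d))\big)$.*
3. *If, in addition, $\eta$ is fixed and $\ell=O(k)$, the time is $(2k)^{O(\ln(1+d))}$.*

Theorem 4.1 also applies to $m$ knapsack constraints on $\ell$ binary variables, with weights in $[0,1]$ and capacities at least $\eta\ell$. Take $k=\ell$ and add one unconstrained type. For fixed $\eta$, the exponent of $\ell$ is then $O(\ln(1+m))$, compared with $O(m)$ in [Dye03].

To state the algorithm, write $z_+=\max\{z,0\}$ and

$$v(x)=\max_g(Ax-b)_g,\qquad\sigma(x)=\sum_jx_j-k.$$

The *Metropolis walk* for $V:B\to\mathbb R$ stays put with probability $1/2$. Otherwise it chooses one of the $2\ell$ points $x'=x\pm e_j$ uniformly. If $x'\in B$, it moves there with probability $\min\{1,e^{V(x)-V(x')}\}$.

> **Algorithm 1**
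>
> 1. Set $\Lambda=8\rho$, $K=12+\lceil66\Lambda^2\ln(1+d)\rceil$ and $\Theta=\ln(1+\ell/K)$.
> 2. If $K>n/100$, list all nonnegative integer vectors with sum $k$. Return a uniform member of $\mathcal X$, or report that there is none.
> 3. Choose $\theta$ uniformly among the multiples of $1/(k\ell)$ in $[-\Theta,\Theta]$.
> 4. Starting anywhere in $B$, run the Metropolis walk for
> $$V_\theta(x)=\Lambda\big(v(x)+|\sigma(x)|\big)_++|\sigma(x)|+\theta\sigma(x)$$
> for the number of steps given in Section 4.5.
> 5. If the final point lies in $\mathcal X$, return it. Otherwise go to Step 3.

### 4.1 Overview of the proof

Let $\pi_\theta\propto e^{-V_\theta}$ be the stationary law of the walk. Since $V_\theta$ vanishes on $\mathcal X$, this law conditioned on $\mathcal X$ is uniform. We must bound the mixing time and the acceptance probability. Both bounds come from Theorem 4.4.

To prove that theorem, we sum out one variable at a time. We replace each summation by a relaxation that preserves convexity exactly (Lemma 4.6). The error of one replacement is at most a constant times the variance of a gradient (Lemma 4.7). A strongly convex function of the gradient pays for these variances. The total error is therefore at most the range of that function, whatever the number of variables (Lemma 4.8).

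**Comparison with Kannan and Vempala.** The condition in [KV97] is that the polytope contain a Euclidean ball of radius $\Omega(\ell\sqrt{\ln(m+\ell)})$. A quota on half of the types then needs slack of order $\ell^{3/2}\sqrt{\ln(m+\ell)}$. The ball must also fit inside $\bar B$, which forces $k=\Omega(\ell^2)$. Theorem 4.1 needs no room in $\bar B$, so it also covers binary variables and rankings shorter than the number of types.

### 4.2 A Prékopa theorem for integer boxes

Fix a compact convex set $\Omega\subset\mathbb R^q$ and vectors $a_1,\dots,a_\ell\in\mathbb R^q$. Let $\mathcal C$ be the class of convex functions $G:\mathbb R^q\to\mathbb R$ whose subgradients lie in $\Omega$. Equivalently, $G$ is convex and $G(s+e)\le G(s)+\max_{\lambda\in\Omega}\langle\lambda,e\rangle$ for all $s,e$.

**Definition 4.3.** A *$\kappa$-regularizer* is a continuous, strictly convex function $\Phi:\Omega\to[-\kappa,0]$ such that $\Phi(\lambda)-4\langle a_j,\lambda\rangle^2$ is convex for every $j$.

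In the example of Section 1, $\Omega$ is the probability simplex. The function $8\sum_g\lambda_g\ln\lambda_g$ is an $(8\ln m)$-regularizer there, because $\sum_gu_g^2/\lambda_g\ge\|u\|_1^2$.

Call a function $\psi$ on an integer interval *$t$-convex* if $\psi(i+1)-2\psi(i)+\psi(i-1)\ge t$ at every interior point.

**Theorem 4.4.** *Suppose that a $\kappa$-regularizer exists. Let $W\in\mathcal C$ and $t\in[0,1]$. For $j\in[\ell]$, let $\psi_j$ be $t$-convex on a finite integer interval $I_j$. For $s\in\mathbb R^q$ and $y\in\mathbb R^\ell$, put*

$$F(s,y)=-\ln\sum_{x\in\prod_jI_j}\exp\Big(-W\big(s+\textstyle\sum_jx_ja_j\big)-\sum_j\psi_j(x_j)+\langle y,x\rangle\Big).\tag{1}$$

*There is a function $\hat F$ with $\hat F\le F\le\hat F+\kappa$ and the following properties.*

1. *$\hat F(s,y)$ is convex in $s$.*
2. *If $t>0$, then $\hat F(s,y)+32\|y\|_2^2/t$ is jointly convex in $(s,y)$.*
3. *If $t=0$ and every $\psi_j=0$, then $\hat F(s,y)\le W(s+\sum_jx_ja_j)-\langle y,x\rangle$ for every real $x$ in the convex hull of $\prod_jI_j$.*

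**Corollary 4.5.** *If $t>0$ and $X$ has probabilities proportional to the summands in (1), then $\|\mathrm{Cov}(X)\|_{\rm op}\le128(2\kappa+1)/t$.*

*Proof.* Let $X'$ be an independent copy of $X$. Let $e$ be a unit vector and $\varsigma^2=\mathrm{Var}\langle e,X\rangle$. For $z>0$, property 2 gives

$$\mathbb E\cosh\big(z\langle e,X-X'\rangle\big)=\exp\big(2F(s,y)-F(s,y+ze)-F(s,y-ze)\big)\le\exp\big(2\kappa+64z^2/t\big).$$

The function $u\mapsto\cosh\sqrt u$ is convex, so the left side is at least $\frac12\exp(\sqrt2\varsigma z)$. Hence $\sqrt2\varsigma z\le2\kappa+1+64z^2/t$ for all $z>0$. Optimizing over $z$ gives the claim. ∎

**Remark.** The factor $\ln m$ in the example is necessary. The function $\|s+x\|_1$ is a maximum of $m=2^\ell$ affine functions of $x$ with coefficients $\pm1$. For this function, $F(s)=\sum_jf(s_j)$ with $f(z)=-\ln(e^{-|z|}+e^{-|z+1|})$, and $f(-\frac12)>\frac12(f(0)+f(-1))+0.1$.

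#### One variable

Fix a finite integer interval $I$ and a $t$-convex function $\psi$ on it, and put $\alpha=t/64$. Let $\mathcal Q$ be the convex set of nondecreasing functions $Q:(0,1)\to\mathrm{conv}\,I$. We regard them as random variables on $(0,1)$ with Lebesgue measure. For integer-valued $Q$, let $H(Q)$ be its Shannon entropy.

Let $\psi^\circ$ and $\chi$ be the piecewise linear interpolations of $\psi(i)-\alpha i^2/2$ and of $i^2$, respectively. Both are convex. Define

$$c_1(Q)=\mathbb E\psi^\circ(Q)+\iint_{u<u'}\Big[\frac\alpha2\chi\big(Q(u')-Q(u)\big)-\frac{\min\{1,Q(u')-Q(u)\}}{u'-u}\Big]\,\mathrm du\,\mathrm du',$$

$$c(Q)=c_1(Q)+\frac\alpha2(\mathbb EQ)^2.$$

**Lemma 4.6.** *The functional $c_1$ is finite, convex, and continuous under pointwise convergence. It satisfies*

$$c_1(Q)=\int_0^1c_1(\lceil Q-r\rceil)\,\mathrm dr.$$

*If $Q$ is integer-valued, then $c(Q)=\mathbb E\psi(Q)-H(Q)$.*

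*Proof.* We have $\int_0^{1-z}(Q(u+z)-Q(u))\,\mathrm du\le|I|z$. So the region $u'-u\le\varepsilon$ contributes at most $|I|\varepsilon$ to the singular term, uniformly in $Q$. This gives finiteness, and continuity follows by bounded convergence on the remaining region. Every term is convex in $Q$.

Let $r$ be uniform in $(0,1)$. Then $\lceil Q(u)-r\rceil$ has mean $Q(u)$ and equals its floor or its ceiling. The difference $\lceil Q(u')-r\rceil-\lceil Q(u)-r\rceil$ is related in the same way to $Q(u')-Q(u)$. The functions $\psi^\circ$, $\chi$ and $\min\{1,\cdot\}$ are affine between consecutive integers, so the integral formula follows.

Finally, let $Q$ be integer-valued, with level intervals of lengths $p_i$. The integral of $1/(u'-u)$ over pairs with $u'-u>\varepsilon$ in an interval of length $p>\varepsilon$ is $p\ln(p/\varepsilon)-p+\varepsilon$. Subtract the contributions of the level intervals from that of $(0,1)$, and let $\varepsilon\to0$. This shows that the singular integral equals $-\sum_ip_i\ln p_i=H(Q)$. The integral of $\chi$ equals $\mathrm{Var}\,Q$, so the terms containing $\alpha$ cancel in $c(Q)$. ∎

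By Lemma 4.6 and the Gibbs variational principle, every function $\phi$ on $I$ satisfies

$$-\ln\sum_{i\in I}e^{-\psi(i)-\phi(i)}=\min\big\{c(Q)+\mathbb E\phi(Q):\ Q\in\mathcal Q\text{ integer-valued}\big\}.\tag{2}$$

The next lemma bounds the effect of dropping integrality. For continuous $\phi$, the minimum over all of $\mathcal Q$ is attained, by Helly's selection theorem and the continuity of $c$.

**Lemma 4.7.** *Let $\phi:\mathbb R\to\mathbb R$ be convex with a $\frac18$-Lipschitz derivative. Let $Q$ minimize $c(Q)+\mathbb E\phi(Q)$ over $\mathcal Q$. Then*

$$-\ln\sum_{i\in I}e^{-\psi(i)-\phi(i)}\le c(Q)+\mathbb E\phi(Q)+4\,\mathrm{Var}\,\phi'(Q).$$

*Proof.* Write

$$p=\phi'(Q),\quad Q^-=\lfloor Q\rfloor,\quad Q^+=\lceil Q\rceil,\quad\mu=\mathbb EQ,\quad\mu^\pm=\mathbb EQ^\pm,$$

$$f=\mu^+-\mu^-,\qquad D=\mathbb E\big[\phi'(Q^+)-\phi'(Q^-)\big],\qquad J=D+\alpha f^2.$$

*Step 1: rounding down costs at most $J$.* By first-order optimality and the convexity of $c_1$, the function $Q$ minimizes

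$$\mathcal L(R)=c_1(R)+\mathbb E[(p+\alpha\mu)R]$$

over $R\in\mathcal Q$. Lemma 4.6 gives $\mathcal L(Q)=\int_0^1\mathcal L(\lceil Q-r\rceil)\,\mathrm dr$. Thus $\lceil Q-r\rceil$ is a minimizer for almost every $r$. Letting $r\to0$ and $r\to1$ along such values shows that $Q^+$ and $Q^-$ are minimizers too.

The equality $\mathcal L(Q^-)=\mathcal L(Q)$ can be written as

$$c(Q^-)-c(Q)=\mathbb E[p(Q-Q^-)]+\tfrac\alpha2(\mu-\mu^-)^2.$$

Also $\phi(Q^-)-\phi(Q)\le-\phi'(Q^-)(Q-Q^-)$. Adding these gives

$$c(Q^-)+\mathbb E\phi(Q^-)\le c(Q)+\mathbb E\phi(Q)+J.$$

By (2), it remains to show that $J\le4\,\mathrm{Var}\,p$.

*Step 2: the laws of $Q^\pm$.* Define convex functions $\phi^\pm$ on $\mathbb Z$, up to additive constants, by

$$\phi^+(i+1)-\phi^+(i)=\phi'(i),\qquad\phi^-(i+1)-\phi^-(i)=\phi'(i+1).$$

Pointwise, $p$ lies between the left and right increments of $\phi^\pm$ at $Q^\pm$. So every integer-valued $R$ satisfies

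$$p(R-Q^\pm)\le\phi^\pm(R)-\phi^\pm(Q^\pm).$$

For such $R$ we also have $c_1(R)=\mathbb E\psi(R)-H(R)-\frac\alpha2(\mathbb ER)^2$. The last term is concave in $\mathbb ER$, so it is at most its tangent at $\mu^\pm$. Therefore

$$\mathcal L(R)\le\mathbb E\big[\psi(R)+\phi^\pm(R)+\alpha(\mu-\mu^\pm)R\big]-H(R)+\text{const},$$

with equality at $R=Q^\pm$. Since $Q^\pm$ minimizes the left side, it also minimizes the right side. By the Gibbs principle, its law is

$$\nu^\pm(i)\propto\exp\big(-\psi(i)-\phi^\pm(i)-\alpha(\mu-\mu^\pm)i\big).$$

In particular $\nu^+\propto\nu^-e^w$, where $w(i)=\phi'(i)+\alpha fi$ is nondecreasing.

*Step 3: interpolation.* For $z\in[0,1]$, let $\nu_z\propto\nu^-e^{zw}$. We have $J=\mathbb E_{\nu_1}w-\mathbb E_{\nu_0}w$, and the derivative of $\mathbb E_{\nu_z}w$ is $\mathrm{Var}_{\nu_z}w$. So $J=\mathrm{Var}_{\nu_z}w$ for some $z$. Let $X\in\mathcal Q$ have this law.

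The likelihood ratios are monotone, so $Q^-\le X\le Q^+$ almost everywhere. It follows that $|\phi'(X)-p|\le\phi'(Q^+)-\phi'(Q^-)\le\frac18$. Hence $\mathbb E(\phi'(X)-p)^2\le D/8$.

We also claim that $\alpha\,\mathrm{Var}X\le\frac18$. This is trivial if $t=0$. Otherwise, note that $-\ln\nu_z$ is $t$-convex, because $\nu_z\propto(\nu^-)^{1-z}(\nu^+)^z$. If $i_0$ is a mode, then $\nu_z(i+r)\le e^{-tr(r-1)/2}\nu_z(i)$ for $i\ge i_0$ and integers $r\ge1$. Thus

$$\mathbb E(X-i_0)_+^2\le\sum_{r\ge1}(2r-1)e^{-tr(r-1)/2}\le1+3\sum_{r\ge2}(r-1)e^{-tr(r-1)/2}\le1+\frac3t.$$

The last sum is a lower Riemann sum for $\int_0^\infty e^{-tu}\,\mathrm du$. The other tail is bounded in the same way, so $\mathrm{Var}X\le8/t$, proving the claim.

Now write $w(X)=p+(\phi'(X)-p)+\alpha fX$. The triangle inequality for standard deviations gives

$$\sqrt J\le\sqrt{\mathrm{Var}\,p}+\sqrt{D/8}+\sqrt{\alpha f^2/8}\le\sqrt{\mathrm{Var}\,p}+\tfrac12\sqrt J.$$

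Hence $J\le4\,\mathrm{Var}\,p$. ∎

#### All variables

For $a\in\{a_1,\dots,a_\ell\}$, define summation, its relaxation, and a smoothing operator by

$$\begin{aligned}\mathcal TG(s)&=-\ln\sum_{i\in I}e^{-\psi(i)-G(s+ia)},\\ \mathcal RG(s)&=\min_{Q\in\mathcal Q}\big\{c(Q)+\mathbb EG(s+Qa)\big\},\\ \mathcal SG(s)&=\max_{\lambda\in\Omega}\big\{\langle\lambda,s\rangle-G^*(\lambda)-\Phi(\lambda)\big\}.\end{aligned}$$

Here $G^*$ is the convex conjugate, and $\mathcal R$ and $\mathcal S$ are applied only to $G\in\mathcal C$.

The operator $\mathcal T$ is monotone, and $\mathcal RG\le\mathcal TG$ by (2). Partial minimization preserves convexity and the growth bound defining $\mathcal C$, so $\mathcal RG\in\mathcal C$. Since $G(s)=\max_{\lambda\in\Omega}\{\langle\lambda,s\rangle-G^*(\lambda)\}$, we also have $G\le\mathcal SG\le G+\kappa$.

**Lemma 4.8.** *For every $G\in\mathcal C$, we have $\mathcal T\mathcal SG\le\mathcal S\mathcal RG$.*

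*Proof.* By strict convexity, the maximizer $\lambda(s)$ in the definition of $\mathcal SG(s)$ is unique. Hence $\mathcal SG$ is convex and continuously differentiable, with gradient $\lambda(s)$.

Since $\Phi-4\langle a,\cdot\rangle^2$ is convex, any $\lambda\in\Omega$ falls short of that maximum by at least $4\langle a,\lambda-\lambda(s)\rangle^2$. Applying this at $s$ and at $s'$ and adding gives

$$\langle\lambda(s')-\lambda(s),s'-s\rangle\ge8\langle a,\lambda(s')-\lambda(s)\rangle^2.$$

Consequently, for fixed $s$, the function $\phi(z)=\mathcal SG(s+za)$ has a $\frac18$-Lipschitz derivative.

Let $Q$ be as in Lemma 4.7. Put $\lambda=\lambda(s+Qa)$, $\bar\lambda=\mathbb E\lambda\in\Omega$ and $p=\langle a,\lambda\rangle=\phi'(Q)$. By first-order optimality, $Q$ minimizes $c(R)+\mathbb E[pR]$. For every $s'$ and every $R\in\mathcal Q$, Fenchel's inequality therefore gives

$$\begin{aligned}c(R)+\mathbb EG(s'+Ra)&\ge c(R)+\mathbb E[pR]+\langle\bar\lambda,s'\rangle-\mathbb EG^*(\lambda)\\&\ge c(Q)+\mathbb E[pQ]+\langle\bar\lambda,s'\rangle-\mathbb EG^*(\lambda).\end{aligned}$$

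Thus $-(\mathcal RG)^*(\bar\lambda)\ge c(Q)+\mathbb E[pQ]-\mathbb EG^*(\lambda)$. Using $\bar\lambda$ in the maximum that defines $\mathcal S\mathcal RG(s)$, we get

$$\begin{aligned}\mathcal S\mathcal RG(s)&\ge c(Q)+\mathbb E\big[\langle\lambda,s+Qa\rangle-G^*(\lambda)\big]-\Phi(\bar\lambda)\\&=c(Q)+\mathbb E\phi(Q)+\mathbb E\Phi(\lambda)-\Phi(\bar\lambda)\\&\ge c(Q)+\mathbb E\phi(Q)+4\,\mathrm{Var}\,p.\end{aligned}$$

The last step is Jensen's inequality for $\Phi-4\langle a,\cdot\rangle^2$. By Lemma 4.7, the final expression is at least $\mathcal T\mathcal SG(s)$. ∎

*Proof of Theorem 4.4.* Let $\mathcal T_j$ and $\mathcal R_j$ be the operators for $I_j$, $a_j$ and the function $\psi_j(i)-y_ji$. Then $F=\mathcal T_1\cdots\mathcal T_\ell W$. Set $\hat F=\mathcal R_1\cdots\mathcal R_\ell W$. Monotonicity and $\ell$ applications of Lemma 4.8 give

$$\hat F\le F\le\mathcal T_1\cdots\mathcal T_\ell\,\mathcal SW\le\mathcal S\,\mathcal R_1\cdots\mathcal R_\ell W\le\hat F+\kappa.$$

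Property 1 holds because each $\mathcal R_j$ preserves $\mathcal C$.

For property 2, let $c$ and $c_1$ be the functionals of $\psi_j$. The cost used in $\mathcal R_j$ is $c(Q)-y_j\mathbb EQ$, and

$$c(Q)-y_j\mathbb EQ+\frac{y_j^2}{2\alpha}=c_1(Q)+\frac\alpha2\Big(\mathbb EQ-\frac{y_j}\alpha\Big)^2$$

is jointly convex in $(Q,y_j)$. By downward induction on $j$, the function $\mathcal R_j\cdots\mathcal R_\ell W+\sum_{i\ge j}y_i^2/(2\alpha)$ is jointly convex in $(s,y)$. Finally, $1/(2\alpha)=32/t$.

For property 3, use the constant function $Q=x_j$ in $\mathcal R_j$. Its cost is $-y_jx_j$. ∎

### 4.3 Mixing of the walk

**Lemma 4.9.** *Let $V(x)=W(s+\sum_jx_ja_j)-\langle y,x\rangle$, where $W\in\mathcal C$ and a $\kappa$-regularizer exists. Suppose that $|V(x)-V(x')|\le\Gamma\|x-x'\|_1$. Then the Metropolis walk for $V$ on $B$ has spectral gap at least $\exp\big(-O((1+\kappa)(\Gamma+\ln(2k\ell)))\big)$.*

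*Proof.* Let $\pi\propto e^{-V}$ and $X\sim\pi$. Let $Y_t$ be $tX$ plus an independent standard Brownian motion. The conditional law of $X$ given $Y_t$ is

$$\pi_t(x)\propto\pi(x)\exp\big(\langle Y_t,x\rangle-t\|x\|_2^2/2\big).$$

This is Eldan's stochastic localization. For any $f:B\to\mathbb R$, the process $\mathbb E_{\pi_t}f$ is a continuous martingale whose quadratic variation has rate $\|\mathrm{Cov}_{\pi_t}(f,x)\|_2^2$; see [Eld13, EM22, CE22]. By Cauchy–Schwarz,

$$\frac{\mathrm d}{\mathrm dt}\mathbb E\,\mathrm{Var}_{\pi_t}f\ge-\mathbb E\big[\|\mathrm{Cov}(\pi_t)\|_{\rm op}\mathrm{Var}_{\pi_t}f\big].$$

The norm is always at most $k^2\ell$. By Corollary 4.5, it is also at most $128(2\kappa+1)/\min\{t,1\}$. Use the first bound until time $1/(k^2\ell)$, and the second from then until $T=4\Gamma+8\ln(4e\ell)$. This gives

$$\mathrm{Var}_\pi f\le\exp\big(1+128(2\kappa+1)(\ln(k^2\ell)+T)\big)\,\mathbb E\,\mathrm{Var}_{\pi_T}f.\tag{3}$$

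Let $\varphi_x$ be the density of $N(Tx,TI)$. For $x\ne x'$,

$$\mathbb E[\pi_T(x)\pi_T(x')]=\int\frac{\pi(x)\varphi_x\,\pi(x')\varphi_{x'}}{\sum_w\pi(w)\varphi_w}\le\int\sqrt{\pi(x)\varphi_x\,\pi(x')\varphi_{x'}}=\sqrt{\pi(x)\pi(x')}\,e^{-T\|x-x'\|_2^2/8}.$$

For each integer vector $z$, fix a shortest lattice path from $0$ to $z$. If $x,x+z\in B$, its translate by $x$ stays in $B$. Every vertex $w$ of that translate satisfies $\sqrt{\pi(x)\pi(x+z)}\le e^{\Gamma\|z\|_1/2}\pi(w)$. For fixed $z$, each edge lies on at most $\|z\|_1$ translates.

Write $\mathrm{Var}_{\pi_T}f=\frac12\sum_{x,x'}\pi_T(x)\pi_T(x')(f(x)-f(x'))^2$. Apply Cauchy–Schwarz along the paths and use $\|z\|_2^2\ge\|z\|_1$ to obtain

$$\mathbb E\,\mathrm{Var}_{\pi_T}f\le\frac12\Big(\sum_z\|z\|_1^2\,(4e\ell)^{-\|z\|_1}\Big)\sum_{\text{edges }ww'}\min\{\pi(w),\pi(w')\}\big(f(w)-f(w')\big)^2.$$

The sum over $z$ is at most $\sum_z(4\ell)^{-\|z\|_1}=(1+\frac2{4\ell-1})^\ell<2$. The sum over edges is $4\ell$ times the Dirichlet form of the walk. Together with (3), this proves the lemma. ∎

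We now put $V_\theta$ in this form. On $\mathbb R^m\times\mathbb R\times\mathbb R$, let

$$W(s,s',s'')=\Lambda\big(\max_gs_g+|s'|\big)_++|s''|,\qquad a_j=(A_j,1,1),$$

where $A_j$ is column $j$ of $A$. Then $V_\theta(x)=W(Ax-b,\sigma(x),\sigma(x))+\theta\sigma(x)$. The subgradients of $W$ lie in

$$\Omega=\Big\{(\Lambda z,\lambda',\lambda''):\ z\ge0,\ \sum_gz_g\le1,\ |\lambda'|\le\Lambda,\ |\lambda''|\le1\Big\}.$$

**Lemma 4.10.** *This set and these vectors have a $K$-regularizer.*

*Proof.* Let $\gamma(z)=(z+1/d)\ln(1+dz)-z$. Then $\gamma''(z)=1/(z+1/d)$, and $0\le\gamma(z)\le z\ln(1+d)$ on $[0,1]$. Put

$$\Phi=48\Lambda^2\sum_g\gamma(z_g)+12\lambda'^2+12\lambda''^2-K.$$

This function is strictly convex. Its values lie in $[-K,0]$, because $48\Lambda^2\ln(1+d)+12\Lambda^2+12\le K$.

Since $\sum_gA_{gj}^2(z_g+1/d)\le2$, Cauchy–Schwarz gives $\langle A_j,u\rangle^2\le2\sum_gu_g^2/(z_g+1/d)$. The second derivative of $\Phi$ in direction $(u,u',u'')$ is therefore at least

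$$24\big(\langle A_j,u\rangle^2+u'^2+u''^2\big)\ge8\big(\langle A_j,u\rangle+u'+u''\big)^2.$$

The right side is the second derivative of $4\langle a_j,\cdot\rangle^2$. ∎

### 4.4 Probability of acceptance

**Lemma 4.11.** *If $K\le n/100$, then some $\theta$ available in Step 3 satisfies $\pi_\theta(\mathcal X)\ge\ell^{-16K}$. In particular, $\mathcal X$ is nonempty.*

*Proof.* For real $r$ and $u$, let

$$V_\theta^{r,u}=\Lambda\big(v+|\sigma|+r\big)_++|\sigma-u|+\theta\sigma,\qquad Z_\theta(r,u)=\sum_{x\in B}e^{-V_\theta^{r,u}(x)},$$

and write $Z_\theta=Z_\theta(0,0)$. The parameters $r$ and $u$ translate the argument of $W$. By Theorem 4.4 and Lemma 4.10, $-\ln Z_\theta(r,u)$ lies between a convex function of $(r,u)$ and that function plus $K$. We call this property *approximate convexity*.

Let $B_0=\{x\in B:\sigma(x)=0\}$. The existence of $x^*$ gives $\sum_jL_j\le k\le\sum_jU_j$. So we can map each $x\in B$ to a point $\hat x\in B_0$ by making $|\sigma(x)|$ unit changes of the same sign. Then $v(\hat x)\le v(x)+|\sigma(x)|$, and hence

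$$\pi_\theta(x)\le e^{-|\sigma(x)|-\theta\sigma(x)}\pi_\theta(\hat x).\tag{4}$$

For $i\ge0$, a point of $B_0$ has at most $\binom{\ell+i-1}i$ preimages with $\sigma=i$, and at most that many with $\sigma=-i$. Moreover,

$$\sum_{i\ge0}\binom{\ell+i-1}ie^{-\Theta i}=(1+K/\ell)^\ell\le e^K.\tag{5}$$

*Step 1: choosing $\theta$.* For $u>0$, we have $Z_\theta(0,\pm u)\ge e^u\,\pi_\theta(\pm\sigma\ge u)\,Z_\theta$. Approximate convexity gives $Z_\theta(0,u)Z_\theta(0,-u)\le e^{2K}Z_\theta^2$. Taking $u=8K$, we obtain

$$\pi_\theta(\sigma\ge8K)\,\pi_\theta(\sigma\le-8K)\le e^{-14K}.$$

So, for every $\theta$, at least one of these two tails is at most $e^{-7K}$. By (4) and (5), the upper tail is this small at $\theta=\Theta$, and the lower tail is this small at $\theta=-\Theta$. The two corresponding sets of values of $\theta$ are closed and nonempty, and they cover $[-\Theta,\Theta]$. Hence they intersect. Fix $\theta$ in both, so that

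$$\pi_\theta(|\sigma|\ge8K)\le2e^{-7K}.\tag{6}$$

Put $C=2e^{K+16K\Theta}$. If $|\sigma|<8K$, then $-\theta\sigma\le16K\Theta-\Theta|\sigma|$. Thus (4) and (5) give, for every $Y\subseteq B_0$,

$$\pi_\theta\big(|\sigma(x)|<8K,\ \hat x\in Y\big)\le C\,\pi_\theta(Y).\tag{7}$$

Taking $Y=B_0$ and using (6), we get $\pi_\theta(B_0)\ge1/(2C)$.

The function $z\mapsto z(1+\ln(1+\ell/z))$ is increasing and $K\le n/100$. Therefore

$$K+\ln(2C)\le16K(1+\Theta)\le\frac{16(1+\ln100)}{100}\,h\le h.\tag{8}$$

*Step 2: tightening the quotas by $\Delta/2$.* For $x\in B_0$, let $y=(x+x^*)/2$. Then $\sigma(y)=0$ and $v(y)+\Delta/2\le v(x)/2$. It follows that $V_\theta^{\Delta/2,0}(y)\le V_\theta(x)$. Apply Theorem 4.4, with property 3, to the box $B_x=\prod_j\{\lfloor y_j\rfloor,\lceil y_j\rceil\}\subseteq B$. This gives

$$\sum_{x'\in B_x}\exp\big(-V_\theta^{\Delta/2,0}(x')\big)\ge e^{-K-V_\theta(x)}.$$

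If $x'\in B_x$, then $|x_j-(2x'_j-x^*_j)|<2$ for every $j$. Hence $x'$ lies in $B_x$ for at most $\min\{4^\ell,\binom{k+\ell}k\}\le e^h$ points $x\in B_0$. Summing over $x\in B_0$ and using (8),

$$Z_\theta(\Delta/2,0)\ge e^{-K-h}\,\pi_\theta(B_0)\,Z_\theta\ge e^{-2h}Z_\theta.$$

*Step 3: meeting the quotas exactly.* Let $r=(K/h)(\Delta/2)$, which lies in $[0,\Delta/2]$. Step 2 and approximate convexity give $Z_\theta(r,0)\ge e^{-3K}Z_\theta$. On the other hand, $\Lambda r=4K$, so

$$Z_\theta(r,0)/Z_\theta\le\pi_\theta(v+|\sigma|\le0)+e^{-4K}.$$

Hence $\pi_\theta(v+|\sigma|\le0)\ge e^{-4K}$. On this event, $\hat x\in\mathcal X$. By (6) and (7),

$$\pi_\theta(\mathcal X)\ge\frac{e^{-4K}}{2C}=\tfrac14e^{-5K}(1+\ell/K)^{-16K}\ge e\,\ell^{-16K}.$$

The last inequality uses $1+\ell/K\le\ell/e$, which holds because $12\le K\le\ell/100$.

Finally, $\pi_\theta(\mathcal X)=|\mathcal X|/Z_\theta$, and $|\sigma|\le k\ell$ on $B$. Rounding $\theta$ toward zero to a multiple of $1/(k\ell)$ therefore loses at most a factor $e$. ∎

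### 4.5 Proof of Theorem 4.1

If $K>n/100$, Step 2 lists at most $(k+\ell)^n\le(2k\ell)^{100K}$ vectors, which is within the claimed time. Suppose now that $K\le n/100$.

**Sampling.** With exact samples from $\pi_\theta$, Lemma 4.11 shows that a trial is accepted with probability at least

$$p_0=\ell^{-16K}/(2k\ell\Theta+1).$$

An accepted point is then uniform in $\mathcal X$.

The function $V_\theta$ is Lipschitz in $\|\cdot\|_1$ with constant $\Gamma=2\Lambda+1+\Theta$. Hence $\ln(1/\min_x\pi_\theta(x))\le\ell\ln(k+1)+\Gamma k\ell$. The walk is lazy and reversible. By Lemmas 4.9 and 4.10, after

$$\exp\big(O(K(\Lambda+\ln(2k\ell)))\big)\cdot\ln(2/\delta)$$

steps it is within total variation distance $\delta p_0/4$ of $\pi_\theta$. Use this many steps in Step 4.

Each trial is now accepted with probability at least $p_0/2$, and the accepted point is within $\delta/2$ of uniform. Computing the transition probabilities to polynomially many bits adds negligible error. The test in Step 5 is exact. Since $\Lambda=8\rho$ and $K=O(1+\rho^2\ln(1+d))$, the time bound follows.

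**Counting.** We have $V_\theta(x^*)=0$, so $|V_\theta|\le N$ on $B$, where $N=\lceil\Gamma k\ell\rceil$. Let $\pi^{(i)}\propto e^{-iV_\theta/N}$. Then

$$Z_\theta=|B|\prod_{i=0}^{N-1}\mathbb E_{\pi^{(i)}}e^{-V_\theta/N}.$$

Because $0\in\Omega$, each function $(i/N)W$ lies in $\mathcal C$. So Lemma 4.9 applies to every $\pi^{(i)}$. Each integrand lies in $[1/e,e]$. Polynomially many samples therefore estimate all the $Z_\theta$ on the grid within a factor $1\pm\delta/4$, with probability at least $7/8$.

Choose the $\theta$ with the smallest estimate. It satisfies $\pi_\theta(\mathcal X)=|\mathcal X|/Z_\theta\ge\ell^{-16K}/2$. With $O(\ell^{16K}/\delta^2)$ further samples, estimate this probability within a factor $1\pm\delta/4$, again with probability at least $7/8$. The product of the two estimates approximates $|\mathcal X|$ as required. ∎

## 5 Lower Bounds

Both lower bounds use only ordinary quotas on groups. We write $x(S)=\sum_{j\in S}x_j$. The first shows that quasi-polynomial time is needed in Corollary 4.2(2). It uses padding of the kind familiar from limited nondeterminism [PY96].

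**Theorem 5.1.** *Assume that 3-SAT on $N$ variables has no randomized $2^{o(N)}$-time algorithm. Then no randomized algorithm finds a point of $\mathcal X$, on all feasible instances with slack $k/3$, in time $M^{o(\ln M)}$, where $M=k+\ell+m$.*

*Proof.* Take a formula on $N\ge36$ variables and put $k=\lceil\sqrt N\rceil$. Split the variables into $k$ blocks of size at most $k$. Create one type for each assignment to each block, and $2k$ dummy types. All types have range $\{0,1\}$.

Each block defines a *requirement*, namely the set of its types. Each clause also defines a requirement, namely the set of types whose assignments satisfy it. For every requirement $S$ and every set $T$ of $k$ dummies, impose the quota $x(S\cup T)\ge1$.

Putting $1/2$ on every dummy gives slack $k/2-1\ge k/3$. An integer vector with sum $k$ vanishes on some $T$, so it is feasible exactly when $x(S)\ge1$ for every requirement. This means that it selects one assignment per block and satisfies every clause. Since $M=2^{O(\sqrt N)}$, the stated running time would be $2^{o(N)}$. ∎

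The second bound shows that the slack cannot be reduced by a polynomial factor, even when feasible points are easy to find.

**Theorem 5.2.** *Fix $\varepsilon\in(0,1)$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples within total variation distance $1/4$ of uniform on all feasible instances with slack $(k+\ell)^{1-\varepsilon}$. A quasi-polynomial algorithm for these instances would give a randomized quasi-polynomial algorithm for 3-SAT.*

*Proof.* Take a 3-CNF formula on $N$ variables and an integer $q\ge2$. Create a binary type for each literal. There is a *test* $x(S)\le1$ for each pair $S$ of complementary literals, and a test $x(S)\ge1$ for each clause $S$. A vector that passes all tests yields a satisfying assignment, and conversely.

For each test $S$, create $2N+2$ disjoint sets $T$, each consisting of $4q$ new binary types. Impose the following quotas.

- If $S$ is a complementary pair, require $x(T)\le q$ and $x(S\cup T)\le q+1$.
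- If $S$ is a clause, require $x(T)\ge3q$ and $x(S\cup T)\ge3q+1$.

Let $k$ be the number of types created so far. Add one unconstrained type with range $\{0,\dots,k\}$, which takes the remaining ranks.

Set all literals to zero, leave the sets $T$ of the first kind empty, and fill those of the second kind. This integer point has slack $q-1$. The quantity $k+\ell$ is at most $q$ times a polynomial in the size of the formula. So a polynomially large $q$ gives $q-1\ge(k+\ell)^{1-\varepsilon}$.

Let $P_r=\sum_{i\le r}\binom{4q}i$. Given the values of the literals, a set $T$ has $P_q$ feasible settings if its test passes, and $P_{q-1}\le P_q/3$ otherwise. If the formula is satisfiable, the fraction of $\mathcal X$ that fails some test is therefore at most $4^N3^{-2N-2}\le1/9$. The sampler then finds a satisfying assignment with probability greater than $1/2$. ∎

## 6 Conclusion

The axiomatic distribution of [GDL23] can be sampled for arbitrary overlapping groups in quasi-polynomial time whenever the quotas allow a constant relative tolerance. The underlying fact is that summing a log-concave weight over an integer box preserves log-concavity, up to an error set by the geometry of its gradients.

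The exponent is not determined. For fixed $\eta$ and input size $M$, our upper bound is $\exp(O(\ln^4M))$, while Theorem 5.1 excludes only $\exp(o(\ln^2M))$. We do not know whether polynomial time is possible when $\ell=O(k)$ and $d$ is unbounded. Imposing overlapping quotas on every prefix of the ranking also remains open. The constants in the analysis are large, and no practical running time is claimed.

## Ethical Statement

The algorithm enforces the quotas it is given and cannot judge whether they are appropriate. The target distribution depends on how candidates are divided into types. An additive tolerance of $\eta k$ gives little protection to groups whose share is below $\eta$.

## References

[AG26] G. de Azevedo and P. Gölz. Maximally random sortition. arXiv:2604.02712, 2026.

[AK91] D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. STOC, 1991.

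[CE22] Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS, 2022.

[CHV18] L. E. Celis, L. Huang and N. K. Vishnoi. Multiwinner voting with fairness constraints. IJCAI, 2018.

[CL26] X. Chen and K. Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724, 2026.

[CSV18] L. E. Celis, D. Straszak and N. K. Vishnoi. Ranking with fairness constraints. ICALP, 2018.

[Dye03] M. Dyer. Approximate counting by dynamic programming. STOC, 2003.

[Eld13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.

[EM22] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* 68, 2022.

[GDL23] S. Gorantla, A. Deshpande and A. Louis. Sampling ex-post group-fair rankings. IJCAI, 2023. arXiv:2203.00887.

[GMDL23] S. Gorantla, A. Mehrotra, A. Deshpande and A. Louis. Sampling individually-fair rankings that are always group fair. arXiv:2306.11964, 2023.

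[GRST21] N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali. Transport proofs of some discrete variants of the Prékopa–Leindler inequality. *Ann. Sc. Norm. Super. Pisa*, 2021. arXiv:1905.04038.

[HKS21] D. Halikias, B. Klartag and B. A. Slomka. Discrete variants of Brunn–Minkowski type inequalities. *Ann. Fac. Sci. Toulouse*, 2021. arXiv:1911.04392.

[KL19] B. Klartag and J. Lehec. Poisson processes and a log-concave Bernstein theorem. *Studia Math.* 247, 2019.

[KV97] R. Kannan and S. Vempala. Sampling lattice points. STOC, 1997.

[Lov83] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

[MS04] B. Morris and A. Sinclair. Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM J. Comput.* 34, 2004.

[MS25] D. Mikulincer and Y. Sohn. Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. arXiv:2512.22803, 2025.

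[Nes05] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.* 103, 2005.

[OAI26] OpenAI. An FPRAS for cell-bounded contingency tables. Preprint, github.com/openai/math, 2026.

[OST19] R. O'Donnell, R. Servedio and L.-Y. Tan. Fooling polytopes. STOC, 2019.

[Pis75] G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.* 20, 1975.

[PY96] C. Papadimitriou and M. Yannakakis. On limited nondeterminism and the complexity of the V-C dimension. *J. Comput. System Sci.* 53, 1996.
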